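# Imperfect Ensembles are Exploitable with One Bit of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard defence against model exploitation in reinforcement learning is to consult an ensemble of world models. We determine when this defence can work. Call an ensemble exploitable if all of its members strictly prefer one policy to another while the true dynamics prefer the reverse. The answer depends on the memory of the policy. For stationary policies and full-support dynamics, exploitation can be eliminated: the number of models needed lies between $|\mathcal S||\mathcal A|-|\mathcal S|$ and $|\mathcal S||\mathcal A|+|\mathcal S|$, and $O(|\mathcal S||\mathcal A|)$ independently trained models suffice. With one bit of memory, no finite number suffices. Under mild non-degeneracy conditions, a finite ensemble is then unexploitable only if it contains the true dynamics, however accurate its members and however short the horizon. With $\Theta(\log|\mathcal S||\mathcal A|)$ bits the same holds for every closed set of models, and with unrestricted memory the obstruction extends to latent and recurrent world models. Finally, we show that against policies with memory, ensembling can square the model error and can do no better.

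## 1 Introduction

When no single advisor can be trusted, it is natural to consult several and act only where they agree. Juries, redundant flight computers and ensemble weather forecasts all rest on this idea. In model-based reinforcement learning (RL), it is the usual response to **model exploitation**, in which a policy succeeds in a learned simulator because of the simulator's mistakes. Policies are trained or validated against several dynamics models, in the hope that an improvement in all of them is an improvement in reality (Rajeswaran et al., 2017; Kurutach et al., 2018; Chua et al., 2018; Janner et al., 2019).

Bhamidipaty et al. (2026) formalized exploitation as an inversion of the true policy ordering. They proved that a non-trivial model avoids inversions on an open policy set only by reproducing the ordering exactly. Their theorem does not cover ensembles, which have a resource that a single model lacks: they can abstain when their members disagree.

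For reward hacking (Skalse et al., 2022), abstention is enough. Value is linear in the reward, so reward models whose convex hull contains the true reward are never unanimously wrong about any two policies. We show that world models behave differently. We make four contributions.

1. We prove that policies with one bit of memory exploit every non-degenerate finite ensemble that omits the true dynamics (Theorem 2). It does not help if the truth is the exact average of the members.
2. We show that $\Theta(\log|\mathcal S||\mathcal A|)$ bits are necessary and sufficient to extend this to all closed ensembles (Theorem 3). With unrestricted memory, the members may be arbitrary sequence models (Theorem 1).
3. We prove that imperfect models can be jointly unexploitable on *all* stationary policies. We locate the required ensemble size to within $2|\mathcal S|$ (Theorem 4) and attain its order by training on independent data (Theorem 5).
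4. We show that the best achievable exploitation margin is quadratic in the model error, and we determine the order of the ensemble size needed for a given margin (Theorem 6).

## 2 Preliminaries

### 2.1 Reinforcement learning

We fix a **task** $(\mathcal S,\mathcal A,\_,d_0,R,\gamma)$ with finite state and action spaces, each of size at least two, and $\gamma\in(0,1)$. The effective horizon is $h=1/(1-\gamma)$. A **transition model** is a map $M:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, and $T$ denotes the true one. The distance between models is
$$\delta(M,M')=\tfrac12\max_{s,a}\|M(\cdot|s,a)-M'(\cdot|s,a)\|_1 .$$
"Almost every" refers to Lebesgue measure on transition models.

We write $J_M(\pi)$ for the expected discounted return. For stationary $\pi$, we write $V^\pi_M$ and $Q^\pi_M$ for the state and action values, and $F^\pi_M(s,a)$ and $F^\pi_M(s)$ for the discounted visit counts. A model is **communicating** if every state can be reached from every other, and it has **full support** if all its entries are positive. It is **non-trivial** if $J_M$ is not constant on stationary policies.

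We use four policy sets.

- $\Pi_{\rm S}$ contains the **stationary** policies, and $\Pi^+$ is its interior.
- $\Pi_{\rm NS}$ contains the **non-stationary** policies, which see the current state and the time.
- $\Pi_m$ contains the policies with **$m$ memory values**. Such a policy draws $x_0$ from a fixed distribution, acts by $a_t\sim\pi(\cdot|s_t,x_t)$, and updates its memory by $x_{t+1}\sim\upsilon(\cdot|x_t,s_t,a_t,s_{t+1})$. It has no clock. The set $\Pi_2$ consists of the **one-bit** policies.
- $\Pi_{\rm H}$ contains the **history-dependent** policies, which may use all past states and actions as well as private randomness.

### 2.2 Defining ensemble exploitation

An **ensemble** $\mathcal E$ is a non-empty set of transition models. It **endorses** the switch from $\pi$ to $\pi'$ if $J_M(\pi')>J_M(\pi)$ for every $M\in\mathcal E$.

**Definition 1 (Ensemble exploitation).** An ensemble is **exploitable** on $\Pi$, relative to $T$, if it endorses a switch from some $\pi\in\Pi$ to some $\pi'\in\Pi$ with $J_T(\pi)>J_T(\pi')$. Otherwise it is **unexploitable**.

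For one member, this is the definition of Bhamidipaty et al. (2026). If a finite ensemble is exploitable, then ranking by the mean value, by the worst-case value or by majority vote makes the same mistake, because each rule follows a unanimous verdict.

An ensemble that endorses nothing is unexploitable and useless. We exclude this case by asking the members to agree on a single local improvement.

**Definition 2 (Decisiveness).** An ensemble is **decisive** if there are $\mu\in\Pi^+$, a state $s_*$ and actions $a_+,a_-$ such that
$$G_M:=F^\mu_M(s_*)\,\big(Q^\mu_M(s_*,a_+)-Q^\mu_M(s_*,a_-)\big)>0\qquad\text{for all }M\in\mathcal E .$$
We call $(\mu,s_*,a_+,a_-)$ a **witness**.

The number $G_M$ is the rate at which $J_M$ grows as probability moves from $a_-$ to $a_+$ at $s_*$. Every ensemble sufficiently close to a communicating, non-trivial $T$ is decisive (Lemma 3).

### 2.3 Prior characterizations of model exploitation

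We recall two results for comparison. Our proofs use neither.

**Theorem B1 (Bhamidipaty et al., 2026).** *If two non-trivial models order a set of stationary policies differently, and that set has non-empty interior, then they strictly disagree about some pair of policies in it.*

**Theorem B2 (Bhamidipaty et al., 2026).** *For rewards in $[0,1]$, two models at distance $\delta$ have no inversion with both gaps above $\varepsilon$ if $h\le\frac12\big(1+\varepsilon+\sqrt{(1-\varepsilon)^2+4\varepsilon/\delta}\big)$. This threshold cannot be raised.*

The safe horizon of a single model therefore grows like $\sqrt{\varepsilon/\delta}$ as $\delta\to0$.

## 3 Results

We ask one question throughout: *on which policy sets can an ensemble of imperfect models be unexploitable?* We start with unrestricted memory and take it away in stages. All proofs are in Appendix B.

### 3.1 History-dependent policies

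On the largest policy set, the members need not even be Markov. A **general world model** specifies a distribution for $s_0$ and, after each history and action, a distribution for the next state and a uniformly bounded reward. This includes latent-state models that decode to states, recurrent networks and models that learn in context. Definition 1 applies to them unchanged.

**Theorem 1 (General world models).** *Let $\mathcal E$ be a finite set of general world models that endorses at least one switch in $\Pi_{\rm H}$. Then $\mathcal E$ is exploitable on $\Pi_{\rm H}$ relative to all but countably many communicating, non-trivial $T$. If the members are transition models, every exception is a member.*

The exploiting policy watches a long stretch of the trajectory and takes a bad action only when it is confident that it is in the real world. Such a test becomes longer as the models improve, so one might hope that a limit on memory would protect a sufficiently accurate ensemble. The next result rules this out.

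### 3.2 Finite-memory policies

**Theorem 2 (One bit suffices).** *Let $T$ be communicating and non-trivial, and let $\mathcal E$ be finite and decisive. Then $\mathcal E$ is unexploitable on one-bit policies if and only if $T\in\mathcal E$.*

*If $T\notin\mathcal E$, the action probabilities of both exploiting policies can be taken arbitrarily close to those of any witness policy $\mu$. With three memory values, the switch can be taken to start from $\mu$ itself.*

The amount of memory does not depend on the task, the horizon, the number of members or their accuracy.

The exploit never decides which world it is in. The bit is a flag that is raised at random on leaving $s_*$ and dropped at random along the way, at rates that depend on the transitions observed. Let $L(M)$ be the discounted probability that a raised flag survives until the next visit to $s_*$. If the flag is raised afresh at each visit, its discounted frequency at $s_*$ is linear in $L$. If a surviving flag is always raised again, its frequency is strictly convex in $L$.

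We give one rule to each policy, let the flag nudge the action toward $a_+$, and place the line just above the tangent to the convex curve at $L(T)$. The convex policy then loses when $L$ is very near $L(T)$ and wins *on both sides*. Errors of opposite sign, which should cancel across the ensemble, all favour the same policy.

It remains to choose the dropping rates so that every member gets $L$ wrong. This is possible because closed walks identify the dynamics. A **walk** $w$ is a sequence of consecutive transitions $(s,a,s')$, and $M(w)$ is the product of their probabilities under $M$.

**Lemma 1 (Closed walks identify the model).** *Let $T$ be communicating and let $s_*\in\mathcal S$. There are a constant $C\ge1$ and a list $\mathcal W$ of at most $2|\mathcal S|^2|\mathcal A|$ closed walks at $s_*$, each of length less than $2|\mathcal S|$, such that*
$$\delta(T,M)\le C\max_{w\in\mathcal W}|M(w)-T(w)|\qquad\text{for every }M.$$
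*The same $C$ and $\mathcal W$ serve for all true models in a neighbourhood of $T$.*

Domain randomization and robust control use a continuum of models, and a single statistic $L$ may not separate all of them from $T$. A sum of squares over $\mathcal W$ does.

**Theorem 3 (Closed ensembles).** *Let $T$ be communicating and non-trivial.*

1. *Every closed, decisive ensemble that omits $T$ is exploitable on $\Pi_m$ for $m=25|\mathcal S|^3|\mathcal A|$.*
2. *If $T$ has full support and $r>0$ is small, the sphere $\{M:\delta(T,M)=r\}$ is closed and decisive, and it is unexploitable on $\Pi_m$ whenever $2m<|\mathcal A|(|\mathcal S|-1)$.*

Thus $\Theta(\log|\mathcal S||\mathcal A|)$ bits is the point at which even infinite ensembles must contain the truth.

### 3.3 Non-stationary policies

A clock is almost as damaging as a bit.

**Proposition 1 (A clock almost always suffices).** *Every finite, decisive ensemble is exploitable on $\Pi_{\rm NS}$ relative to almost every $T$.*

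The proof uses the Cayley–Hamilton theorem to build a schedule of deviations that is invisible to every member. Unlike in Theorem 2, there are exceptions other than the members themselves.

**Counterexample 1 (A clock cannot replace the bit).** Let $T$ have full support, and let $e\in\mathbb R^{\mathcal S}$ be a small non-zero vector with zero sum. Put $T_\pm(\cdot|s,a)=T(\cdot|s,a)\pm e$. For $\pi\in\Pi_{\rm NS}$, let $V_t$ be its true value function from time $t$. The simulation identity (6) in Appendix B gives
$$J_{T_\pm}(\pi)=J_T(\pi)\pm\sum_{t\ge0}\gamma^{t+1}\langle e,V_{t+1}\rangle .$$
Hence $J_T$ is the average of $J_{T_+}$ and $J_{T_-}$, and $\{T_+,T_-\}$ is unexploitable on $\Pi_{\rm NS}$. If $T$ is non-trivial, Theorem 2 shows that one bit exploits it.

### 3.4 Stationary policies

Counterexample 1 is of no use to a learner, since building it requires $T$ exactly. A useful ensemble must be unexploitable for every truth in an open set. On stationary policies, this is finally possible.

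**Theorem 4 (Ensemble size for stationary policies).**

1. *A decisive ensemble with fewer than $|\mathcal S||\mathcal A|-|\mathcal S|$ members is exploitable on $\Pi_{\rm S}$ relative to almost every $T$.*
2. *Let $T_0$ have full support. Arbitrarily close to $T_0$, there is an ensemble of at most $|\mathcal S||\mathcal A|+|\mathcal S|-2$ members that is unexploitable on $\Pi_{\rm S}$ relative to every $T$ in a neighbourhood of $T_0$. The neighbourhood contains no member, and the same ensemble works for all $R$ and $d_0$.*

Theorem 2 shows what has to be excluded: a value gap that is flat at the truth and curves upward around it. The following lemma says that stationary policies cannot produce one. For arrays indexed by $(s,a,s')$, viewed as matrices with rows $(s,a)$, write
$$\|D\|=\max_{s,a}\|D(s,a,\cdot)\|_1,\qquad |X|=\sum_{s,a}\|X(s,a,\cdot)\|_\infty ,$$
and let $\langle D,X\rangle$ be the entrywise inner product.

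**Lemma 2 (The slope controls the curvature).** *Suppose all entries of $T$ are at least $p>0$. For $\pi,\pi'\in\Pi_{\rm S}$, let $g(M)=J_M(\pi')-J_M(\pi)$. There is a matrix $X$ with zero row sums and rank at most two such that, for every model $M=T+D$,*
$$\big|g(M)-g(T)-\gamma\langle D,X\rangle\big|\le\frac{9\gamma h^2}{p}\,\|D\|^2\,|X| .$$

The error is proportional to the slope $X$, so the linear term remains informative however similar the two policies are. The rank bound explains the ensemble size. The members need only surround $T$ along rank-two directions, and these have $O(|\mathcal S||\mathcal A|)$ degrees of freedom, against about $|\mathcal S|^2|\mathcal A|$ for the model itself. Ordinary sampling noise does this without any design.

**Theorem 5 (Independently trained ensembles).** *There is an absolute constant $C_0$ with the following property. Suppose all entries of $T$ are at least $p>0$, and let $\beta\in(0,1)$. Let $T_1,\dots,T_k$ be empirical models, each built from its own $N$ independent samples of every state-action pair. Put $\Lambda=|\mathcal S|+\log(2k|\mathcal S||\mathcal A|/\beta)$, and assume*
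$$k\ge C_0\big(|\mathcal S||\mathcal A|+\log(1/\beta)\big),\qquad N\ge 1296\,h^4|\mathcal S||\mathcal A|\Lambda^2/p^3 .$$
*Then, with probability at least $1-\beta$, every member satisfies $\delta(T,T_i)\le\sqrt{\Lambda/(2N)}$, and*
$$\min_i\big[J_{T_i}(\pi')-J_{T_i}(\pi)\big]\le J_T(\pi')-J_T(\pi)\le\max_i\big[J_{T_i}(\pi')-J_{T_i}(\pi)\big]$$
*holds simultaneously for all $\pi,\pi'\in\Pi_{\rm S}$, all $R$ and all $d_0$.*

An optimizer may search over stationary policies for as long as it likes, and every switch that this ensemble endorses will be a true improvement. The ensemble also abstains only on small gains. For rewards in $[0,1]$, the simulation lemma (Kearns and Singh, 2002) shows that it endorses every true gain above $2h^2\sqrt{\Lambda/(2N)}$.

Empirical models have rational entries, and they are decisive once they are accurate. Theorems 2 and 5 therefore apply to the same ensemble.

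**Corollary 1 (Zero bits and one bit).** *Let $T$ be non-trivial, with full support and at least one irrational entry. For $k$ as in Theorem 5 and all large $N$, with probability at least $1-\beta$ the learned ensemble is unexploitable on stationary policies and exploitable on one-bit policies.*

### 3.5 Relaxation

Since finite ensembles cannot eliminate exploitation by policies with memory, we ask how far they can reduce it.

**Definition 3 ($\varepsilon$-exploitation).** An ensemble is **$\varepsilon$-exploitable** on $\Pi$, relative to $T$, if there are $\pi,\pi'\in\Pi$ with $J_T(\pi)-J_T(\pi')>\varepsilon$ and $J_M(\pi')-J_M(\pi)>\varepsilon$ for all $M\in\mathcal E$.

**Theorem 6 (Ensembles square the error).** *Let $R$ take values in $[0,1]$, and let the policy set be $\Pi_{\rm H}$.*

1. *If $T$ is a convex combination of members within distance $\delta$ of it, the ensemble is $\varepsilon$-unexploitable whenever $2h^3\delta^2\le\varepsilon$.*
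2. *Let $U$ be a sufficiently small closed ball around a non-trivial model with full support. There is $c>0$ such that, for every $T\in U$, any ensemble in $U$ with no member closer to $T$ than $\delta$ is $\varepsilon$-exploitable for all $\varepsilon<c\delta^2$.*
3. *As $\varepsilon\to0$, the smallest ensemble in $U$ that is $\varepsilon$-unexploitable relative to every $T\in U$ has size*
$$\Theta\big(\varepsilon^{-|\mathcal S|(|\mathcal S|-1)|\mathcal A|/2}\big),$$
*with constants depending on the task and on $U$.*

The members are confined to $U$ because a single trivial model would veto every switch.

Part 1 gives a safe horizon of order $(\varepsilon/\delta^2)^{1/3}$, compared with $(\varepsilon/\delta)^{1/2}$ in Theorem B2. Part 2 shows that no arrangement of members improves on the square. Part 3 gives the cost of memory: the ensemble size acquires an exponent equal to half the number of model parameters, whereas Theorem 4 achieves $\varepsilon=0$ with about $|\mathcal S||\mathcal A|$ members.

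## 4 Related work

**Ordinal safety.** Our definitions extend those of Bhamidipaty et al. (2026), who build on Skalse et al. (2022). Ariq and Ahmad (2026) study the ranking error of a single model through a pairwise simulation identity. Lemma 2 starts from an identity of that kind; its content is the bound on the remainder by the slope. Lumbreras et al. (2026) construct particular worlds that no finite-memory classical model ranks correctly. Our true worlds are ordinary finite MDPs, and the memory belongs to the policy.

**Ensembles and randomization.** Dynamics ensembles are used to validate updates (Kurutach et al., 2018), to propagate uncertainty (Chua et al., 2018) and to impose pessimism (Kidambi et al., 2020). Peng et al. (2018) and Chen et al. (2022) show that memory helps a policy transfer from randomized simulators. Theorems 2 and 3 identify a cost of that memory. The convex-hull guarantee for rewards is the easy direction of Harsanyi's (1955) aggregation theorem. Eisenstein et al. (2024) observe that reward ensembles fail when their members share errors, whereas Theorem 2 needs no shared error.

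**Certified improvement.** Petrik et al. (2016) and Zhu et al. (2026) certify a switch using an uncertainty set that contains the truth, or an explicit error margin. Our results say when agreement among finitely many models can replace such a set. The range of independent estimates is used as a confidence interval by Kuchibhotla et al. (2024). Theorem 5 is a guarantee of that kind which holds over a continuum of nonlinear functionals at once. Ensemble sizes nearly linear in the dimension also arise in linear bandits (Janz et al., 2024).

**Outside machine learning.** Several ingredients are classical. Finite automata can turn an unknown probability into rational functions of it (Mossel and Peres, 2005), and Hellman and Cover (1970) determined the limits of testing with finite memory. Cycle products determine an irreducible matrix up to diagonal similarity (Engel and Schneider, 1973), and Lemma 1 is a quantitative stochastic version. Theorem 4 uses polynomial multiplication as a nonsingular bilinear map (Hopf, 1941). The count behind Theorem 5 is familiar from low-rank recovery (Candès and Plan, 2011). Within RL, Theorem 3(2) adapts the dimension count for value-equivalent models of Grimm et al. (2020).

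## 5 Conclusion

Whether agreement among imperfect world models can be trusted depends on what the policy is allowed to remember. For stationary policies, an ensemble of size linear in $|\mathcal S||\mathcal A|$ removes exploitation entirely, and it can be learned from finite data. One bit of memory lets a policy respond to the square of a model's error, and then no finite ensemble of imperfect models is both decisive and safe. Reward ensembles have no such weakness, so reward hacking and model exploitation, which behave alike for one model, separate for several. Guarantees for recurrent agents need an explicit margin or a set that contains the truth.

**Limitations and future work.** *First*, we treat finite MDPs. The positive results for stationary policies assume full support, Theorem 5 assumes independent data for each member, and we have not optimized its sample size. *Second*, we prove that exploits exist, not that a particular optimizer finds them. Our lower bound on their margin uses logarithmically many bits, and the best margin with one bit is open. *Third*, the bounds in Theorem 4 differ by $2|\mathcal S|-2$, and the exact minimum may depend on the task.

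## References

- Ariq, A. H., and Ahmad, H. (2026). World models need not be right to rank policies right: relative bounds and audit limits. arXiv:2611.01139.
- Bhamidipaty, L. M., Whitammer, E. S., Abel, D., Kochenderfer, M. J., and Ramamoorthy, S. (2026). Imperfect world models are exploitable. arXiv:2605.15960.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Candès, E., and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*.
- Chen, X., Hu, J., Jin, C., Li, L., and Wang, L. (2022). Understanding domain randomization for sim-to-real transfer. *ICLR*.
- Chua, K., Calandra, R., McAllister, R., and Levine, S. (2018). Deep reinforcement learning in a handful of trials using probabilistic dynamics models. *NeurIPS*.
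- Eisenstein, J., et al. (2024). Helping or herding? Reward model ensembles mitigate but do not eliminate reward hacking. *COLM*.
- Engel, G., and Schneider, H. (1973). Cyclic and diagonal products on a matrix. *Linear Algebra Appl.*
- Goldberg, P., and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Grimm, C., Barreto, A., Singh, S., and Silver, D. (2020). The value equivalence principle for model-based reinforcement learning. *NeurIPS*.
- Harsanyi, J. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *J. Political Economy*.
- Hellman, M., and Cover, T. (1970). Learning with finite memory. *Ann. Math. Statist.*
- Hopf, H. (1941). Ein topologischer Beitrag zur reellen Algebra. *Comment. Math. Helv.*
- Janner, M., Fu, J., Zhang, M., and Levine, S. (2019). When to trust your model: model-based policy optimization. *NeurIPS*.
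- Janz, D., Litvak, A., and Szepesvári, C. (2024). Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*.
- Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kearns, M., and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Kidambi, R., Rajeswaran, A., Netrapalli, P., and Joachims, T. (2020). MOReL: model-based offline reinforcement learning. *NeurIPS*.
- Kuchibhotla, A., Balakrishnan, S., and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B*.
- Kurutach, T., Clavera, I., Duan, Y., Tamar, A., and Abbeel, P. (2018). Model-ensemble trust-region policy optimization. *ICLR*.
- Lumbreras, J., Ma, H., Thompson, J., and Gu, M. (2026). An irreducible quantum advantage in aligning world models with reality. arXiv:2608.19779.
- Mossel, E., and Peres, Y. (2005). New coins from old: computing with unknown bias. *Combinatorica*.
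- Peng, X. B., Andrychowicz, M., Zaremba, W., and Abbeel, P. (2018). Sim-to-real transfer of robotic control with dynamics randomization. *ICRA*.
- Petrik, M., Ghavamzadeh, M., and Chow, Y. (2016). Safe policy improvement by minimizing robust baseline regret. *NeurIPS*.
- Rajeswaran, A., Ghotra, S., Ravindran, B., and Levine, S. (2017). EPOpt: learning robust neural network policies using model ensembles. *ICLR*.
- Shevtsova, I. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*.
- Skalse, J., Howe, N., Krasheninnikov, D., and Krueger, D. (2022). Defining and characterizing reward hacking. *NeurIPS*.
- Zhu, H., et al. (2026). Dual-Frontier: when can an agent trust its world model? arXiv:2609.26293.

## Appendix A: Notation

| Notation | Meaning |
|---|---|
| $T$, $M$, $\mathcal E$ | True model, arbitrary model, ensemble |
| $n$ | Number of states |
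| $d=n(\lvert\mathcal A\rvert-1)$ | Dimension of the stationary policy space |
| $(\mu,s_*,a_+,a_-)$ | Witness |
| $\Delta_M$ | $Q^\mu_M(s_*,a_+)-Q^\mu_M(s_*,a_-)$, so that $G_M=F^\mu_M(s_*)\Delta_M$ |
| $v$ | Tangent direction that moves probability from $a_-$ to $a_+$ at $s_*$ |
| $\lvert w\rvert$, $\mu(w)$ | Length of a walk, product of $\mu(a\mid s)$ along it |
| $w^r$ | A closed walk repeated $r$ times; the empty walk has probability 1 |

## Appendix B: Proofs

### B.1 Shared tools

The performance difference identity (Kakade and Langford, 2002) states that, for stationary $\mu$ and any $\pi\in\Pi_{\rm H}$,
$$J_M(\pi)-J_M(\mu)=\mathbb E^\pi_M\sum_t\gamma^t\big(Q^\mu_M(s_t,a_t)-V^\mu_M(s_t)\big).$$
Say that $\pi$ **shifts by $c_t$** if it follows $\mu$, except that at $s_*$ it moves probability $c_t$ from $a_-$ to $a_+$. The number $c_t$ may be negative and may depend on the past. For such a policy,
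$$J_M(\pi)-J_M(\mu)=\Delta_M\;\mathbb E^\pi_M\sum_t\gamma^t\,\mathbf 1\{s_t=s_*\}\,c_t . \tag{1}$$
For a tangent direction $u$, meaning that $\sum_a u(s,a)=0$ for all $s$, the same identity gives
$$\nabla_uJ_M(\mu)=\sum_{s,a}F^\mu_M(s)\,u(s,a)\,Q^\mu_M(s,a). \tag{2}$$
In particular, $\nabla_vJ_M(\mu)=G_M$.

**Lemma 3.** *Let $T$ be communicating and non-trivial.*

1. *For every $\mu\in\Pi^+$, some choice of $s_*,a_+,a_-$ has $G_T>0$. Hence all ensembles sufficiently close to $T$ are decisive.*
2. *If a closed ensemble has a witness with $G_T\le0$, then it is exploited by a switch from $\mu$ to a stationary policy arbitrarily close to $\mu$.*

*Proof.* Since $T$ is communicating and $\gamma>0$, we have $F^\mu_T(s)>0$ for all $s$. If every $Q^\mu_T(s,\cdot)$ were constant, the performance difference identity would make $T$ trivial. This proves part 1, as $G_M$ is continuous in $M$.

For part 2, part 1 gives $\nabla J_T(\mu)\ne0$. Put $u=v-\lambda\nabla J_T(\mu)$ with $\lambda>0$, so that $\nabla_uJ_T(\mu)<0$. By compactness, $\nabla_uJ_M(\mu)$ is bounded below by a positive constant on $\mathcal E$ when $\lambda$ is small. The second derivatives of $J_M$ in the policy are bounded uniformly in $M$, so any sufficiently short step along $u$ is an exploit. ∎

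**Lemma 4.** *A finite, decisive ensemble has a witness such that, for each tangent direction $u\ne0$, we have $\nabla_uJ_T(\mu)\ne0$ for almost every $T$.*

*Proof.* Decisiveness implies that $R$ is not constant. Hence $r^\mu(s)=\sum_a\mu(a|s)R(s,a)$ is non-constant in $s$ for a dense set of $\mu$. Being a witness for a finite ensemble is an open condition on $\mu$, so we may choose such a $\mu$.

The map $T\mapsto\nabla_uJ_T(\mu)$ is rational, so it suffices to show that it is not identically zero. Under the uniform model $M_0$, the function $V^\mu_{M_0}$ equals $r^\mu$ plus a constant. Let $e\ne0$ be this function minus its mean, and for small $\lambda$ put
$$M_\lambda(\cdot|s,a)=M_0(\cdot|s,a)+\lambda\,\frac{u(s,a)}{\mu(a|s)}\,e .$$
The state chain of $\mu$ does not depend on $\lambda$, so neither do $V^\mu$ and the counts $F^\mu(s)>0$. By (2), $\nabla_uJ_{M_\lambda}(\mu)$ is affine in $\lambda$, with slope $\gamma\|e\|_2^2\sum_{s,a}F^\mu(s)u(s,a)^2/\mu(a|s)>0$. ∎

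### B.2 Proof of Theorem 1

Let $\mu$ be the uniform policy. Let $P_T$ be the law of its state-action sequence under $T$, and let $\bar P$ be the sum of the corresponding laws under the members. Suppose the ensemble endorses the switch from $\sigma$ to $\sigma'$, with all gaps at least $c>0$. Let $B$ be $2h$ times a bound on the absolute value of all true and modelled rewards.

*Step 1: if $P_T$ is not absolutely continuous with respect to $\bar P$, the ensemble is exploitable.* Take an event of $\bar P$-measure zero and $P_T$-probability $2b>0$. Approximate it by cylinder events under the finite measure $P_T+\bar P$. For each $\eta>0$, this gives an event $Y$, determined by the history up to some state $s_{t_0}$, with $\bar P(Y)<\eta$ and $P_T(Y)>b$.

By Lemma 3, there are $s_*$, $a_-$ and $\alpha>0$ with $Q^\mu_T(s_*,a_-)=V^\mu_T(s_*)-\alpha$. From every state, the true chain visits $s_*$ within $n-1$ steps with probability at least some $q>0$. So there is $t\ge t_0$ with $P_T(Y\cap\{s_t=s_*\})\ge bq/n$.

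Let $\rho$ follow $\mu$, except that it plays $a_-$ at time $t$ on this event. Put $\kappa=\alpha bq/n$, which does not depend on $\eta$. Then
$$J_T(\rho)-J_T(\mu)\le-\gamma^t\kappa,\qquad |J_M(\rho)-J_M(\mu)|\le\gamma^t\eta B\quad(M\in\mathcal E).$$
The second bound holds because the two rollouts can be coupled to agree before time $t$, and to agree forever outside $Y$.

Let $\lambda=\kappa/(2B)$ and choose $\eta<\lambda c/B$. Let $\pi'$ choose at the start between $\sigma'$ and $\rho$, with odds $\lambda\gamma^t:1$. Let $\pi$ choose between $\sigma$ and $\mu$ with the same odds. Up to a common positive factor, the gain from switching to $\pi'$ is at most $\lambda B-\kappa<0$ under $T$, and at least $\lambda c-\eta B>0$ under every member.

*Step 2: counting exceptions.* Let $\Omega_T$ be the event that every state-action pair occurs infinitely often and the empirical transition frequencies converge to $T$. For communicating $T$, the strong law gives $P_T(\Omega_T)=1$. By Step 1, unexploitability requires $\bar P(\Omega_T)>0$. The events $\Omega_T$ are disjoint and $\bar P$ is finite, so this holds for at most countably many $T$. If the members are transition models different from $T$, the strong law gives $\bar P(\Omega_T)=0$. ∎

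### B.3 Proof of Lemma 1

For each $s$, choose a walk $u_s$ from $s_*$ to $s$ and a walk $w_s$ from $s$ to $s_*$, each of length less than $n$ and positive probability under $T$. Take both to be empty for $s=s_*$. Fix $\theta$ with $0<\theta<\min_sT(u_sw_s)$. Let $\mathcal W$ consist of the walks $u_sw_s$ and, for every triple $j=(s,a,s')$, the walk $u_s\,j\,w_{s'}$.

Let $\xi=\max_{w\in\mathcal W}|M(w)-T(w)|$. The implied constants below depend only on $n$ and $\theta$, which gives the claim about neighbourhoods. If $\xi>\theta/2$, then $\delta(T,M)\le1\le2\xi/\theta$. Otherwise $M(u_sw_s)\ge\theta/2$, and
$$\psi(s):=T(w_s)/M(w_s)\in[\theta,2/\theta],\qquad\psi(s_*)=1 .$$
For $j=(s,a,s')$ we have
$$\frac{M(u_s\,j\,w_{s'})}{M(u_sw_s)}=M(j)\,\frac{M(w_{s'})}{M(w_s)},$$
and likewise for $T$. The two left sides differ by $O(\xi)$, so
$$M(j)=T(j)\,\psi(s')/\psi(s)+O(\xi). \tag{3}$$
Summing over $s'$ gives $\sum_{s'}T(s'|s,a)\psi(s')=\psi(s)+O(\xi)$.

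The non-negative function $\phi=\max\psi-\psi$ satisfies the same relation. Therefore $\phi(s')\le(\phi(s)+O(\xi))/\theta$ whenever $T(s'|s,a)\ge\theta$. Start at a maximizer $s$ of $\psi$ and follow $w_s$, all of whose transitions have probability at least $\theta$. This yields $\max\psi-1=\phi(s_*)=O(\xi)$. The same argument applies to $\psi-\min\psi$. Thus $\psi=1+O(\xi)$, and (3) gives $\delta(T,M)=O(\xi)$. ∎

### B.4 Proof of Theorem 2

If $T\in\mathcal E$, every endorsed switch is a true improvement. So assume $T\notin\mathcal E$ and fix a witness. By Lemma 3(2), we may assume $G_T>0$.

*Step 1: a statistic that every member gets wrong.* An **excursion** is a non-empty closed walk at $s_*$ with no intermediate visit to $s_*$. Give each triple $j=(s,a,s')$ a weight $\omega_j\in(0,1)$, and put
$$L(M)=\sum_{w\text{ excursion}}\gamma^{|w|}\mu(w)M(w)\prod_{j\in w}\omega_j\ \in[0,1],$$
where the product counts multiplicities. This power series in $\omega$ converges absolutely when all $|\omega_j|<1/\gamma$.

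Excursions with the same monomial have the same multiset of transitions. The coefficient of the monomial of $w$ is therefore $M(w)$ times a positive number that does not depend on $M$. If $M\ne T$, Lemma 1 gives a closed walk with $M(w)\ne T(w)$, and hence an excursion with this property. So $L(M)-L(T)$ is a non-zero analytic function of $\omega$, and its zero set has measure zero. Since $\mathcal E$ is finite, we can fix $\omega$ with $L(M)\ne L(T)$ for all $M\in\mathcal E$.

*Step 2: two flags.* For $\alpha\in\{0,\tfrac12\}$, define a bit with $x_0=0$. After the transition $j=(s_t,a_t,s_{t+1})$, set $x_{t+1}=1$ with probability
$$\begin{cases}(\tfrac12+\alpha x_t)\,\omega_j&\text{if }s_t=s_*,\\ x_t\,\omega_j&\text{otherwise.}\end{cases}$$
Suppose first that actions are drawn from $\mu$. Write $F=F^\mu_M(s_*)$, $L=L(M)$ and $Y_\alpha=\mathbb E\sum_t\gamma^t\mathbf 1\{s_t=s_*\}x_t$. The bit is $0$ at the first visit to $s_*$. Each later visit ends an excursion that began at the previous visit, and this excursion is independent of the bit at its start. The Markov property gives $Y_\alpha=(F/2+\alpha Y_\alpha)L$. Hence
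$$Y_0=FL/2,\qquad Y_{1/2}=F\varphi(L),\qquad\text{where }\varphi(L)=\frac{L}{2-L}.$$

*Step 3: the exploit.* The function $\varphi$ is strictly convex on $[0,1]$. Its tangent at $L(T)$ lies strictly below it at each of the finitely many points $L(M)$. Raising the tangent slightly gives an affine function $\ell(L)=\ell_0+\ell_1L$ with
$$(\varphi-\ell)(L(T))<0<(\varphi-\ell)(L(M))\qquad(M\in\mathcal E).$$
Let $\pi'$ use the flag with $\alpha=\tfrac12$ and shift by $\kappa x_t$. Let $\pi$ use the flag with $\alpha=0$ and shift by $\kappa(\ell_0+2\ell_1x_t)$. For small $\kappa>0$, both are valid one-bit policies.

Each policy induces a Markov chain on $\mathcal S\times\{0,1\}$ whose discounted visit counts are continuous in $\kappa$. By (1) and Step 2, for every model $M$,
$$\lim_{\kappa\downarrow0}\frac{J_M(\pi')-J_M(\pi)}{\kappa}=G_M\cdot(\varphi-\ell)(L(M)).$$
The limit is negative for $T$ and positive for each member. Every sufficiently small $\kappa$ therefore gives an exploit.

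*Step 4: starting from $\mu$.* Use a counter in $\{0,1,2\}$ that starts at $0$. On each transition $j$, first increase it by one (up to $2$) if $j$ starts at $s_*$, and then reset it to $0$ with probability $1-\omega_j$. As in Step 2, the discounted visits to $s_*$ with $x_t\ge1$ total $FL$, and those with $x_t=2$ total $FL^2$. Shift by
$$\kappa\big(\mathbf 1\{x_t=2\}-2L(T)\,\mathbf 1\{x_t\ge1\}+L(T)^2-\eta\big).$$
The gain over $\mu$ is $\kappa\,G_M\big((L(M)-L(T))^2-\eta\big)+o(\kappa)$. Choosing first $\eta>0$ and then $\kappa>0$ small gives an exploit. ∎

### B.5 Proof of Theorem 3

**Lemma 5.** *Let $T$ be communicating. Suppose that $\delta(T,M)\ge\delta>0$ for all $M\in\mathcal E$, and that $G_M\ge g_0>0$ for all $M\in\mathcal E\cup\{T\}$. Then some policy with $25n^3|\mathcal A|$ memory values gains at least $c\delta^2$ over $\mu$ under every member, and loses at least $c\delta^2$ under $T$. Here $c>0$ depends only on $n,|\mathcal A|,\gamma,\mu,g_0$ and the constant $C$ of Lemma 1.*

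*Proof.* Put $\eta=\delta^2/(2C^2|\mathcal W|)$ and expand
$$\Phi(M):=\sum_{w\in\mathcal W}\big((M(w)-T(w))^2-\eta\big)=\sum_{w\in\mathcal W}\sum_{r=0}^2b_{w,r}M(w^r),\qquad|b_{w,r}|\le2 .$$
Then $\Phi(T)=-\delta^2/(2C^2)$, and Lemma 1 gives $\Phi(M)\ge\delta^2/(2C^2)$ on $\mathcal E$.

The policy draws $(w,r)$ uniformly at the start and follows $\mu$. From the time $\tau$ of its first visit to $s_*$, it checks whether the trajectory follows $w^r$. If so, then on completing $w^r$ it shifts once, by
$$\frac{3|\mathcal W|\,\kappa\,b_{w,r}}{\gamma^{|w^r|}\mu(w^r)} .$$
It never shifts otherwise. This is a valid policy for some $\kappa>0$ depending only on $n,|\mathcal A|,\gamma,\mu$. Its memory holds either $(w,r)$ and a position in $w^r$, or a symbol meaning that it has finished. This takes at most $3|\mathcal W|\cdot4n+1\le25n^3|\mathcal A|$ values.

By (1), its gain over $\mu$ is exactly $\kappa\,\mathbb E^\mu_M[\gamma^\tau]\,\Delta_M\,\Phi(M)$. Since $F^\mu_M(s_*)\le h\,\mathbb E^\mu_M[\gamma^\tau]$, we have $\mathbb E^\mu_M[\gamma^\tau]\Delta_M\ge g_0/h$. Take $c=\kappa g_0/(2hC^2)$. ∎

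*Proof of Theorem 3(1).* Fix a witness. If $G_T\le0$, apply Lemma 3(2). Otherwise, compactness of $\mathcal E$ provides $\delta$ and $g_0$, and Lemma 5 applies.

*Proof of Theorem 3(2).* Take $r$ below the least entry of $T$, and small enough that the sphere is decisive by Lemma 3(1). Fix a state $s$. The arrays $D$ with zero row sums that vanish outside the rows $(s,\cdot)$ form a space of dimension $|\mathcal A|(n-1)$.

For $\pi\in\Pi_m$, let $V(s',x')$ be its true value from state $s'$ and memory $x'$. Impose, for each of the $m$ memory values $x$, the linear condition
$$\sum_{a,s',x'}\pi(a|s,x)\,D(s,a,s')\,\upsilon(x'|x,s,a,s')\,V(s',x')=0 .$$
Under these conditions $V$ also solves the Bellman equation for $T+D$, so $J_{T+D}(\pi)=J_T(\pi)$.

Two policies impose $2m<|\mathcal A|(n-1)$ conditions, so a common solution $D\ne0$ exists. Scale it so that $\|D\|=2r$. Its entries are then at most $r$ in absolute value, so $T+D$ is a model on the sphere. This member values both policies correctly, so they are not an exploit. ∎

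### B.6 Proof of Proposition 1

Take the witness from Lemma 4, and let $P_M$ be the state transition matrix of $\mu$ under $M$. Put
$$\chi(\lambda)=\prod_{M\in\mathcal E}\det(\lambda I-P_M)=\sum_t\chi_t\lambda^t .$$
Let $\pi\in\Pi_{\rm NS}$ shift by $c_t=\kappa(1+K\chi_t\gamma^{-t})$ for a constant $K$. Only finitely many $\chi_t$ are non-zero, so this is valid for small $\kappa$. By (1) and dominated convergence,
$$\lim_{\kappa\downarrow0}\frac{J_M(\pi)-J_M(\mu)}\kappa=G_M+K\Delta_M\,\big(d_0\,\chi(P_M)\big)(s_*).$$
For members, $\chi(P_M)=0$ by the Cayley–Hamilton theorem, so the limit is $G_M>0$. For the truth, some $K$ makes it negative provided that $\Delta_T\ne0$ and $(d_0\chi(P_T))(s_*)\ne0$.

The first condition holds for almost every $T$, by Lemma 4 with $u=v$. The second expression is a polynomial in $T$, so it suffices to find one model at which it is non-zero. Consider the model that stays in place with probability $\lambda$ and otherwise resamples the state from a distribution $\nu$. Since $\chi(1)=0$, the expression equals $\chi(\lambda)(d_0(s_*)-\nu(s_*))$, which is non-zero for suitable $\lambda$ and $\nu$. ∎

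### B.7 Proof of Lemma 2

View a model as an $n|\mathcal A|\times n$ matrix and a stationary policy as an $n\times n|\mathcal A|$ matrix. Let $\|\cdot\|$ be the largest absolute row sum. This is the $\ell_1$ norm on row vectors and the $\ell_\infty$ norm on column vectors. Put
$$K^\pi_M=(I-\gamma\pi M)^{-1}\pi=\pi(I-\gamma M\pi)^{-1},$$
so that $F^\pi_M=d_0K^\pi_M$, $V^\pi_M=K^\pi_MR$ and $\|K^\pi_M\|=h$. Direct multiplication gives
$$K^\pi_M-K^\pi_T=\gamma K^\pi_MDK^\pi_T,\qquad K^{\pi'}_M-K^\pi_M=(I-\gamma\pi'M)^{-1}(\pi'-\pi)(I-\gamma M\pi)^{-1}. \tag{4}$$
With $\rho=\|\pi'-\pi\|$, the second identity yields $\|K^{\pi'}_M-K^\pi_M\|\le h^2\rho$ for every $M$.

Let $f_M=F^{\pi'}_M-F^\pi_M$ and $f=f_T$. Let $y$ and $z$ be $V^{\pi'}_T-V^\pi_T$ and $V^\pi_T$, each with its mean over states subtracted. Since $D$ annihilates constants, (4) gives
$$g(M)-g(T)=\gamma\big(F^{\pi'}_MDy+f_MDz\big).$$
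Define
$$X(s,a,s')=F^{\pi'}_T(s,a)\,y(s')+f(s,a)\,z(s').$$
It has zero row sums and rank at most two. The remainder to be bounded is
$$\gamma\big((F^{\pi'}_M-F^{\pi'}_T)Dy+(f_M-f)Dz\big).$$

By (4), $\|F^{\pi'}_M-F^{\pi'}_T\|\le h^2\|D\|$, and
$$\|f_M-f\|=\gamma\big\|f_MDK^{\pi'}_T+F^\pi_MD(K^{\pi'}_T-K^\pi_T)\big\|\le2\gamma h^3\rho\|D\| .$$
To bound $\rho$, note that $F^{\pi'}_T(s)\ge\gamma hp$ and
$$F^{\pi'}_T(s)\big(\pi'(a|s)-\pi(a|s)\big)=f(s,a)-\pi(a|s)\sum_{a'}f(s,a').$$
Hence $\rho\le2\|f\|/(\gamma hp)$. The remainder is therefore at most
$$\gamma\|D\|^2\big(h^2\|y\|+4h^2\|f\|\|z\|/p\big)$$
in absolute value.

Finally, the entries of $F^{\pi'}_T$ sum to $h$ and those of $f$ sum to $0$. So $\sum_{s,a}X(s,a,\cdot)=hy$, and $h\|y\|\le|X|$. The triangle inequality then gives $\|f\|\|z\|\le|X|+h\|y\|\le2|X|$. The remainder is at most $\gamma\|D\|^2(h+8h^2/p)|X|\le9\gamma h^2\|D\|^2|X|/p$. ∎

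We use the lemma in the following form, for a model $M=T+D$:
$$\langle D,X\rangle\le-\frac{9h^2}{p}\|D\|^2|X|\quad\Longrightarrow\quad g(M)\le g(T). \tag{5}$$
If every ordered pair of stationary policies has a member satisfying (5), the ensemble is unexploitable on $\Pi_{\rm S}$. When $X=0$, every member satisfies it.

### B.8 Proof of Theorem 4

*Part 1.* Take the witness from Lemma 4. With fewer than $d$ members, there is a tangent direction $u\ne0$ with $\nabla_uJ_M(\mu)=0$ for all $M\in\mathcal E$. For almost every $T$ we have $\nabla_uJ_T(\mu)\ne0$. For a suitable $K$, the direction $v+Ku$ then has negative derivative under $T$ and derivative $G_M>0$ under each member. A short step along it is an exploit.

*Part 2.* Number the states $0,\dots,n-1$. Fix an action $a^\circ$, and list the pairs $(s,a)$ with $a\ne a^\circ$ as $i_0,\dots,i_{d-1}$. Consider the linear functionals
$$A_j(X)=\sum_{s,a}X(s,a,j)\quad(0\le j\le n-2),$$
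$$B_r(X)=\sum_{\substack{l+j=r\\0\le l<d,\ 0\le j\le n-2}}X(i_l,j)\quad(0\le r\le d+n-3).$$
There are $d+2n-3$ of them. Let $X$ be the matrix constructed in B.7, for any $T$, $R$, $d_0$, $\pi$ and $\pi'$, and let $W$ be the largest absolute value of these functionals at $X$. We claim that $|X|\le C_1W$, where $C_1$ depends only on $n,|\mathcal A|,\gamma$.

First, $A_j(X)=hy(j)$ and $y$ has zero sum, so $h\|y\|\le(n-1)W$. The first summand of $X$ contributes at most $h\|y\|$ to $B_r(X)$ in absolute value. The second summand therefore contributes at most $nW$. Its contributions are the coefficients of the polynomial
$$\Big(\sum_{l<d}f(i_l)\lambda^l\Big)\Big(\sum_{j\le n-2}z(j)\lambda^j\Big).$$
A product of non-zero polynomials is non-zero. By bilinearity and compactness, some coefficient has absolute value at least $c_1\|f^\circ\|\|z\|$, where $f^\circ=(f(i_l))_l$ and $c_1>0$ depends only on $n$ and $d$.

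The flow equations $\sum_af(s',a)=\gamma\sum_{s,a}f(s,a)T(s'|s,a)$ give $\|f\|\le2\|f^\circ\|+\gamma\|f\|$, that is, $\|f\|\le2h\|f^\circ\|$. Hence
$$|X|\le h\|y\|+\|f\|\|z\|\le(n+2hn/c_1)\,W,$$
which proves the claim.

On matrices with zero row sums, each functional has the form $\langle D_l,\cdot\rangle$ for some $D_l$ with zero row sums. Append the negative of the sum of the $D_l$. This gives $k=d+2n-2=n|\mathcal A|+n-2$ matrices. The $k$ numbers $\langle D_l,X\rangle$ sum to zero, and one has absolute value at least $W$. So one of them is at most $-W/k\le-c_2|X|$, where $c_2=1/(kC_1)$. Discarding any zero matrices preserves this property.

Let $\mathcal E=\{T_0+\kappa D_l\}_l$ for small $\kappa>0$, and let $p$ be half the least entry of $T_0$. Suppose $\|T-T_0\|\le\kappa c_2/2$, so that the entries of $T$ are at least $p$ when $\kappa$ is small. Since $|\langle T_0-T,X\rangle|\le\|T_0-T\|\,|X|$, some member $T+D$ has $\langle D,X\rangle\le-\kappa c_2|X|/2$. Also $\|D\|=O(\kappa)$. Thus (5) applies once $\kappa$ is small, uniformly in $T$, $R$, $d_0$, $\pi$ and $\pi'$. No member equals $T_0$, so the neighbourhood can be shrunk to exclude them all. ∎

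### B.9 Proof of Theorem 5

We use three standard results.

- **Berry–Esseen** (Shevtsova, 2010). Suppose independent centred variables are bounded by $b$ in absolute value, and their sum has variance $\sigma^2>0$. Then the distribution function of the sum divided by $\sigma$ is within $b/\sigma$ of the standard normal one.
- **VC dimension** (Goldberg and Jerrum, 1995). A family of sets defined by one polynomial inequality of bounded degree with $q$ real parameters has VC dimension $O(q)$.
- **Nets** (Blumer et al., 1989). For a family of VC dimension $q$, with probability at least $1-\beta/2$, a sample of $O(q+\log(2/\beta))$ independent points meets every set in the family of probability at least $1/4$.

Put $D_i=T_i-T$. Fix $X\ne0$ with zero row sums, and let $\|X\|_F$ be its Frobenius norm. The variable $\langle D_i,X\rangle$ is a sum of independent centred terms, one for each sample, each bounded by $2\|X\|_F/N$. A vector $x$ with zero sum has variance at least $p\min_c\sum_{s'}(x(s')-c)^2=p\|x\|_2^2$ under every row of $T$. So the variance of the sum satisfies $\sigma^2\ge p\|X\|_F^2/N$.

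The Berry–Esseen error is at most $2/\sqrt{pN}$, which is below $0.05$ by the assumption on $N$. A standard normal variable lies below $-1/2$ with probability above $0.3$. Since $|X|\le\sqrt{n|\mathcal A|}\,\|X\|_F$, the set
$$H_X=\Big\{D:\ \langle D,X\rangle\le-\tfrac12\sqrt{\tfrac{p}{Nn|\mathcal A|}}\;|X|\Big\}$$
contains $D_i$ with probability at least $1/4$.

For $X$ of rank at most two, $H_X$ belongs to the family $\{D:f_1Dy_1+f_2Dy_2\le c\}$. This family has $2n|\mathcal A|+2n+1$ parameters, and hence VC dimension $O(n|\mathcal A|)$. If $C_0$ is large enough, then with probability at least $1-\beta/2$ every such $H_X$ contains some $D_i$.

Next apply Hoeffding's inequality, with a union bound over the $2^n$ subsets of states and the $kn|\mathcal A|$ rows. With probability at least $1-\beta/2$, we have $\|D_i\|^2\le2\Lambda/N$ for all $i$. This is the stated bound on $\delta(T,T_i)$.

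The assumption on $N$ is equivalent to
$$\tfrac12\sqrt{\frac{p}{Nn|\mathcal A|}}\ \ge\ \frac{9h^2}{p}\cdot\frac{2\Lambda}{N}.$$
On the intersection of the two events, every ordered pair of stationary policies therefore has a member satisfying (5). Neither event involves $R$ or $d_0$. This proves the left inequality of the theorem, and exchanging $\pi$ and $\pi'$ proves the right one. ∎

### B.10 Proof of Theorem 6

*Part 1.* We first bound the averaged error for a single policy. By conditioning on its private randomness, we may assume that $\pi$ depends only on the history $H_t=(s_0,a_0,\dots,s_t)$. Let $V$ be its true value from a history onward. Telescoping gives the simulation identity
$$J_M(\pi)-J_T(\pi)=\sum_{t\ge0}\gamma^{t+1}\,\mathbb E^\pi_M[\xi_t^M],\qquad\xi^M_t=\sum_{s'}(M-T)(s'|s_t,a_t)\,V(H_t,a_t,s'). \tag{6}$$
Suppose $\delta(T,M)\le\delta$. Since $V\in[0,h]$, we have $|\xi^M_t|\le\delta h$. The laws of $(H_t,a_t)$ under $M$ and $T$ are within total variation $t\delta$. Replacing $\mathbb E_M$ by $\mathbb E_T$ in (6) therefore changes the sum by at most
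$$\sum_t\gamma^{t+1}\cdot2t\delta\cdot\delta h\le2h^3\delta^2 .$$
After the replacement, the sum is linear in $M-T$. So if $T=\sum_i\lambda_iM_i$ is the given convex combination, then
$$\Big|\sum_i\lambda_iJ_{M_i}(\pi)-J_T(\pi)\Big|\le2h^3\delta^2\qquad\text{for every }\pi\in\Pi_{\rm H}.$$
For an $\varepsilon$-exploit, the $\lambda$-average of the members' gains exceeds the true gain by more than $2\varepsilon$. This forces $2\varepsilon<4h^3\delta^2$.

*Part 2.* By Lemma 3(1) and continuity, a small ball $U$ has a single witness with $G_M\ge g_0>0$ throughout. By Lemma 1, we may also use a single $\mathcal W$ and $C$ for all $T\in U$. Lemma 5 then applies with a constant $c$ that is uniform on $U$.

*Part 3.* The ball $U$ is a convex polytope of dimension $q=n(n-1)|\mathcal A|$. By part 2, an ensemble that is $\varepsilon$-unexploitable relative to every $T\in U$ has a member within $2\sqrt{\varepsilon/c}$ of each point of $U$. Comparing volumes shows that it has $\Omega(\varepsilon^{-q/2})$ members.

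Conversely, cut $U$ by a cubical grid whose cells have diameter $\sqrt{\varepsilon/(2h^3)}$. There are $O(\varepsilon^{-q/2})$ non-empty pieces. Each is a polytope with a bounded number of facets, and hence a bounded number of vertices. Let $\mathcal E$ consist of all these vertices. Every $T\in U$ is a convex combination of the vertices of its own piece, so part 1 shows that $\mathcal E$ is $\varepsilon$-unexploitable relative to $T$. ∎
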